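# A Sharp Determinantal Majorant for the Intractable Normalizer of Markov Random Fields, via Node Cloning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating the edge weights of a Markov random field with distance potentials requires minimizing the logarithm of an intractable normalizer $Z$. We ask how large $Z$ can be when the weighted number $\tau$ of spanning trees, which is a determinant, is prescribed. We prove that the complete graph with equal weights is the unique maximizer. This holds for any number $M$ of nodes and for features of any dimension, either unrestricted or confined to a centrally symmetric convex body. It follows that the smallest majorant of $\log Z$ depending only on $\tau$ is convex in the weights, and it is explicit for scalar features. For unrestricted scalar features the result reads $Z\tau\le M^M/M!$. Equivalently, the regular permutohedron maximizes the volume product among graphical zonotopes in every dimension. We also obtain a sharp maximum entropy inequality for mean absolute differences. The proof rests on a cloning operation for Laplacians with signed weights.

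**Key words.** Markov random fields, intractable normalizer, logarithmic integral optimization, spanning trees, volume product.

## 1 Introduction

A *Markov Random Field* (MRF) expresses the belief that features $\theta_1,\dots,\theta_M\in\mathbb R^m$ at strongly connected nodes of a graph are close. He, Liu and Pang [11] treat the edge weights $\gamma_{ij}\ge0$ as unknowns, to be estimated together with the features. When closeness is measured by the Euclidean norm $|\cdot|$, their maximum a posteriori problem is the *logarithmic integral optimization* problem

$$\underset{(\theta,\gamma)\in X}{\textbf{minimize}}\ \ c(\theta,\gamma)+\log Z(\gamma),\qquad Z(\gamma)\triangleq\int_\Theta\exp\Big(-\sum_{i<j}\gamma_{ij}\,|\theta'_i-\theta'_j|\Big)\,d\theta'. \tag{1}$$

Their algorithm majorizes the integrand and estimates the integral by sampling. One would also like a convex majorant of $\log Z$ that needs no sampling. Two solvable cases suggest building it from

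$$\tau(\gamma)\triangleq\sum_{T\text{ spanning tree}}\ \prod_{ij\in T}\gamma_{ij},$$

which is a determinant by the matrix-tree theorem. For unrestricted features, $Z$ is a constant multiple of $\tau^{-m}$ when the graph is a tree. If the distances are squared, it is a constant multiple of $\tau^{-m/2}$ on every connected graph. This leads to our question: *how large can $Z(\gamma)$ be, given $\tau(\gamma)$?* Two difficulties stand in the way.

- **(Competing convexities)** Averaging $\gamma$ over relabelings of the nodes decreases $Z$ and increases $\tau$. Convexity and symmetry therefore do not decide the matter.
- **(A restricted class of bodies)** For unrestricted scalar features, $Z\tau$ is proportional to the volume product of a graphical zonotope. Steiner symmetrization, the usual tool for maximizing volume products, leaves this class.

Our contributions are the following.

1. We prove that, for given $\tau$, equal weights on the complete graph uniquely maximize $Z$ (Theorem 11). The result covers the unit cube $\Theta=[0,1]^M$ used in [11]. It gives the best majorant of $\log Z$ in terms of $\tau$, and this majorant is convex.

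2. For unrestricted scalar features we obtain the upper bound in
$$2^{M-1}\ \le\ Z(\gamma)\,\tau(\gamma)\ \le\ \frac{M^M}{M!}. \tag{2}$$
Both ends are attained, so (2) gives the exact worst-case cost of replacing $\log Z$ by $-\log\tau$ in (1). We deduce sharp inequalities for volume products and for entropy.

3. We introduce a cloning operation that replaces a Laplacian by two Laplacians, in each of which a chosen pair of nodes is interchangeable. In geometric mean, it preserves $\tau$ and does not decrease $Z$.

We briefly review earlier work. The lower bound in (2) is a case of Reisner's theorem on zonoids [16, 9]. The Blaschke–Santaló inequality gives an upper bound of order $\pi^M/\sqrt M$. The best upper bound that we can extract from the literature is $(2\sqrt2)^{M-1}/\sqrt M$. It follows by combining Ball's volume estimate in Lewis position [2] with the weighted simplex inequality of Hales and Song [10, Theorem 2.3]. The sharp constant in (2) is of order $e^M/\sqrt M$, which is exponentially smaller.

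Maximizers of the volume product are known for polygons [14], which covers (2) for $M=3$, and for some polytopes with few vertices [1]. The regular truncated octahedron minimizes mean width [13] and surface area [10, 3] among three-dimensional parallelohedra of given volume. For ferromagnetic models on unweighted graphs, Sah, Sawhney, Stoner and Zhao [18] bound the partition function in terms of the degrees, with cliques as extremizers. Our cloning operation combines Zykov's idea of duplicating a vertex [20] with the Cauchy–Schwarz argument of reflection positivity [8]. What is new is to clone the Gaussian regression of a node on the remaining nodes, which keeps exact control of the determinant.

Section 2 specifies the model, and Section 3 extends it to signed weights. Section 4 defines cloning. Section 5 proves the main theorem, and Section 6 gives applications. Three auxiliary proofs are in the appendix.

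## 2 The MRF with Unknown Weights

Throughout, $M\ge2$, and the edges of positive weight form a connected graph. We consider two settings for the integral in (1).

- **(B) Bounded features.** $\Theta=K^M$, where $K\subset\mathbb R^m$ is compact, convex and centrally symmetric, with nonempty interior.
- **(F) Free features.** $K=\mathbb R^m$. One node is pinned at the origin, and we integrate over the other $M-1$ nodes. By translation invariance, the choice of the pinned node does not matter.

In (F), a change of scale gives $Z(t\gamma)=t^{-m(M-1)}Z(\gamma)$. Hence $Z\tau^m$ is invariant under scaling of $\gamma$.

### 2.1 The complete graph

Let $z_M(t)$ be the value of $Z$ when every weight equals $t$. For these weights $\tau=M^{M-2}t^{M-1}$, by Cayley's formula. For scalar features $z_M$ is explicit. The first formula below is classical for the one-dimensional gravitating gas [17].

**Proposition 1.** Let $m=1$. In setting (F),
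$$z_M(t)=\frac{M}{(M-1)!\;t^{M-1}}. \tag{3}$$
In setting (B) with $K=[0,1]$, writing $h_k\triangleq\sum_{l=1}^k1/l$,
$$z_M(t)=\frac{M!}{2t^M}\sum_{k=0}^Me^{-k(M-k)t}\;\frac{(M-2k)^2t-2(M-2k)(h_{M-k}-h_k)+2}{\big(k!\,(M-k)!\big)^2}. \tag{4}$$

*Proof.* See Appendix A.1. □

### 2.2 Trees

Put $c_m\triangleq\int_{\mathbb R^m}e^{-|x|}dx$, so that $c_1=2$. For $m=1$ the next result is contained in Reisner's theorem. The induction of Gordon, Meyer and Reisner [9] adapts to all $m$.

**Proposition 2.** In setting (F), $Z(\gamma)\tau(\gamma)^m\ge c_m^{M-1}$, and trees attain equality.

*Proof.* See Appendix A.2. □

## 3 Signed Weights

Cloning can produce negative weights, so we work in a larger class. Let $\mathcal Q$ be the set of symmetric positive semidefinite $M\times M$ matrices whose kernel is spanned by the all-ones vector $\mathbf 1$. For $Q\in\mathcal Q$ define

$$H_Q(\theta)\triangleq-\sum_{i<j}Q_{ij}\,|\theta_i-\theta_j|,\qquad Z(Q)\triangleq\int_\Theta e^{-H_Q(\theta)}d\theta .$$

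Let $\tau(Q)$ be the common value of the principal minors of $Q$ of order $M-1$. When $Q$ is the Laplacian of $\gamma$, so that $Q_{ij}=-\gamma_{ij}$, these definitions agree with the earlier ones. The members of $\mathcal Q$ that are invariant under all permutations of the nodes are the positive multiples of $L_0\triangleq MI-\mathbf 1\mathbf 1^\top$.

### 3.1 A Hilbert space representation

Euclidean distance is a squared Hilbert distance [19]. We use a standard explicit embedding. Normalize the uniform measure $d\omega$ on the sphere $S^{m-1}$ so that $\int|\omega\cdot x|\,d\omega=|x|$. Put $\mathcal H\triangleq L^2(S^{m-1}\times\mathbb R)$ and

$$\chi(x)(\omega,t)\triangleq\mathbf 1\{t<\omega\cdot x\}-\mathbf 1\{t<0\}.$$

**Lemma 3.** The map $\chi:\mathbb R^m\to\mathcal H$ has the following properties.

(a) $\|\chi(x)-\chi(y)\|^2=|x-y|$.

(b) $H_Q(\theta)=\sum_{i,j}Q_{ij}\langle\chi(\theta_i),\chi(\theta_j)\rangle$. In particular, $H_Q\ge0$, and $H_Q$ is monotone in $Q$ for the semidefinite order.

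(c) If finitely many numbers $\alpha_l$ satisfy $\sum_l\alpha_l=0$ and $\sum_l\alpha_l\chi(x_l)=0$, then the signed measure $\sum_l\alpha_l\delta_{x_l}$ is zero.

*Proof.* Part (a) follows by integrating first in $t$. Part (b) follows from (a) and $Q\mathbf 1=0$. For (c), merge equal points. For almost every $\omega$, the numbers $\omega\cdot x_l$ are then distinct, and the step function $\sum_l\alpha_l\mathbf 1\{t<\omega\cdot x_l\}$ vanishes for almost every $t$. Its jumps are the numbers $-\alpha_l$, so they are all zero. □

**Lemma 4.** The function $Z$ is positive, finite and continuous on $\mathcal Q$. There is a constant $C$, independent of $Q$, such that $Z(Q)\le C\tau(Q)^{-m}$. In setting (B), also $Z(Q)\le C$.

*Proof.* Let $F\in\mathcal H$ and $\lambda>0$. The continuous function $\|\chi(x)-F\|$ tends to infinity with $|x|$, so it has a minimizer $x_0$. The triangle inequality gives $|x-x_0|\le4\|\chi(x)-F\|^2$. Hence
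$$\int_{\mathbb R^m}e^{-\lambda\|\chi(x)-F\|^2}dx\le c_m(4/\lambda)^m. \tag{5}$$
By Cholesky factorization and Lemma 3(b),
$$H_Q(\theta)=\sum_{k=1}^{M-1}\lambda_k\|\chi(\theta_k)-F_k\|^2,\qquad\prod_{k=1}^{M-1}\lambda_k=\tau(Q),$$
where $F_k$ depends only on $\theta_{k+1},\dots,\theta_M$. Integrating $\theta_1,\dots,\theta_{M-1}$ in turn by (5) proves the first bound. The second follows from $H_Q\ge0$. Finally, $H_{Q'}\ge\frac12H_Q$ for $Q'$ near $Q$, so dominated convergence gives continuity. □

### 3.2 A barrier function

Associate with $Q\in\mathcal Q$ the Gaussian vector $Y\in\mathbb R^M$ with $Y_M=0$ and density proportional to $\exp(-\frac12y^\top Qy)$. Put
$$r_{ij}(Q)\triangleq\operatorname{Var}(Y_i-Y_j).$$
For a graph these are the effective resistances. For each node $v$, the precision matrix of $(Y_i-Y_v)_{i\ne v}$ is $Q$ with row and column $v$ deleted. The correlation matrix of this vector therefore has determinant
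$$\psi_v(Q)=\Big(\tau(Q)\prod_{i\ne v}r_{iv}(Q)\Big)^{-1}\in(0,1].$$
We define the continuous, scale-invariant function
$$\Psi(Q)\triangleq\prod_{v=1}^M\psi_v(Q)=\tau(Q)^{-M}\prod_{i<j}r_{ij}(Q)^{-2}\in(0,1]. \tag{6}$$
Up to a constant and a power, this is the ratio in the Veljan–Korchmáros inequality [12] for the simplex with edge lengths $\sqrt{r_{ij}}$. We use it to keep maximizing sequences from degenerating.

**Lemma 5.** For $M\ge3$ and $\delta\in(0,1)$, the set $\{Q\in\mathcal Q:\Psi(Q)\ge\delta,\ \delta\le\tau(Q)\le1/\delta\}$ is compact.

*Proof.* On this set, each of the $M$ correlation matrices has determinant at least $\delta$ and trace $M-1$. Its eigenvalues thus lie in $[\eta,M]$, where $\eta\triangleq\delta/M^M$. For distinct $i,j,v$, writing $Y_i-Y_j=(Y_i-Y_v)-(Y_j-Y_v)$ gives $r_{ij}\ge\eta(r_{iv}+r_{jv})$. So any two resistances differ by a factor of at most $\eta^{-2}$.

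Moreover $\prod_{i<M}r_{iM}=1/(\tau\psi_M)\in[\delta,\delta^{-2}]$. Hence all resistances lie in a fixed compact subinterval of $(0,\infty)$. The same is then true of the eigenvalues of the covariance matrix of $(Y_1,\dots,Y_{M-1})$. Since $Q$ is a continuous function of this matrix, the set is a closed subset of a compact subset of $\mathcal Q$. □

## 4 The Cloning Operation

In this section $M\ge3$. We fix two nodes, labeled $1$ and $2$ without loss of generality, and put $R\triangleq\{3,\dots,M\}$. In setting (F) we pin node $M$.

### 4.1 Clones and their determinants

Let $Q\in\mathcal Q$. Its leading $2\times2$ block is positive definite. Write $d_k\triangleq Q_{kk}$ for $k=1,2$, and $\rho\triangleq-Q_{12}/\sqrt{d_1d_2}\in(-1,1)$. Completing the square in $(x_1,x_2)$ gives
$$x^\top Qx=x_R^\top Sx_R+d_1w_1^2+d_2w_2^2-2\rho\sqrt{d_1d_2}\,w_1w_2,\qquad w_k\triangleq x_k-a_k^\top x_R. \tag{7}$$
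The form (7) is nonnegative and vanishes exactly on constant vectors. Hence each $a_k\in\mathbb R^R$ has coordinate sum one, and the Schur complement $S$ is positive semidefinite with kernel spanned by $\mathbf 1_R$.

**Definition 6.** For $k=1,2$, the *clone* $Q^k$ is the symmetric matrix defined by
$$x^\top Q^kx=x_R^\top Sx_R+d_k\big(w^2+w'^2-2|\rho|\,ww'\big), \tag{8}$$
where $w\triangleq x_1-a_k^\top x_R$ and $w'\triangleq x_2-a_k^\top x_R$. □

The form (8) also is nonnegative and vanishes exactly on constant vectors, so $Q^k\in\mathcal Q$. A clone of a graph need not be a graph. For the path $3,1,2,4$ with unit weights, $Q^1$ gives the pair $\{3,4\}$ the weight $-1/9$.

We call nodes $1$ and $2$ *twins* in $Q$ if exchanging them leaves $Q$ unchanged. By (7), they are twins whenever $d_1=d_2$ and $a_1=a_2$.

**Lemma 7.** The clones satisfy
$$\tau(Q)^2=\tau(Q^1)\tau(Q^2)\qquad\text{and}\qquad\Psi(Q)^2\le\Psi(Q^1)\Psi(Q^2).$$
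The inequality is strict unless nodes $1$ and $2$ are twins in $Q$.

*Proof.* Let $\Delta$ be the determinant of $S$ with row and column $M$ deleted, with $\Delta=1$ if $M=3$. The substitutions in (7) and (8) have determinant one. Therefore
$$\tau(Q)=d_1d_2(1-\rho^2)\Delta,\qquad\tau(Q^k)=d_k^2(1-\rho^2)\Delta,$$
which proves the identity.

By (7), the Gaussian vector of $Q$ satisfies $Y_k=a_k^\top Y_R+W_k$ for $k=1,2$. Here $(W_1,W_2)$ is independent of $Y_R$, has correlation $\rho$, and has variances $b_k^2\triangleq1/(d_k(1-\rho^2))$. For $Q^k$, the law of $Y_R$ is unchanged. Both nodes now have regression vector $a_k$ and residual variance $b_k^2$, and the residuals have correlation $|\rho|$. Consequently, for $l,l'\in R$,
$$r_{ll'}(Q^k)=r_{ll'}(Q),\qquad r_{1l}(Q^k)=r_{2l}(Q^k)=r_{kl}(Q),\qquad r_{12}(Q^k)=2(1-|\rho|)b_k^2 .$$
Substituting in (6) gives
$$\frac{\Psi(Q^1)\Psi(Q^2)}{\Psi(Q)^2}=\left(\frac{r_{12}(Q)}{2(1-|\rho|)b_1b_2}\right)^4 .$$
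On the other hand,
$$r_{12}(Q)=\operatorname{Var}\big((a_1-a_2)^\top Y_R\big)+(b_1-b_2)^2+2(1-\rho)b_1b_2\ \ge\ 2(1-|\rho|)b_1b_2 .$$
Equality forces $b_1=b_2$, that is, $d_1=d_2$. It also forces the variance term to vanish. Then $a_1-a_2$ is supported on node $M$ and has sum zero, so $a_1=a_2$. □

### 4.2 The cloning inequality

The next lemma is the central step.

**Lemma 8.** The clones satisfy $Z(Q)^2\le Z(Q^1)Z(Q^2)$. If equality holds and $Q_{12}\ne0$, then nodes $1$ and $2$ are twins in $Q$.

*Proof.* **Step 1 (the inequality).** Let $\sigma=1$ if $\rho\ge0$, and $\sigma=-1$ otherwise. For fixed $\theta_R$, put $F_k\triangleq\sum_{l\in R}a_{kl}\chi(\theta_l)$ and
$$\xi_1(x)\triangleq\sqrt{d_1}\,(\chi(x)-F_1),\qquad\xi_2(x)\triangleq\sigma\sqrt{d_2}\,(\chi(x)-F_2).$$
Also put $H_S\triangleq\sum_{l,l'\in R}S_{ll'}\langle\chi(\theta_l),\chi(\theta_{l'})\rangle$. By Lemma 3(b) and (7),
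$$H_Q(\theta)=H_S+\|\xi_1(\theta_1)\|^2+\|\xi_2(\theta_2)\|^2-2|\rho|\,\langle\xi_1(\theta_1),\xi_2(\theta_2)\rangle .$$
By (8), $H_{Q^k}$ is the same expression with $\xi_k$ in place of both $\xi_1$ and $\xi_2$. We expand
$$e^{2|\rho|\langle\xi,\xi'\rangle}=\sum_{p\ge0}\frac{(2|\rho|)^p}{p!}\,\langle\xi^{\otimes p},\xi'^{\otimes p}\rangle .$$
Termwise integration over $\theta_1$ and $\theta_2$ is justified by (5), because
$$\|\xi\|^2+\|\xi'\|^2-2|\rho|\,\|\xi\|\,\|\xi'\|\ge(1-|\rho|)\big(\|\xi\|^2+\|\xi'\|^2\big).$$
Define functions of $\theta_R$ with values in the Hilbert space $\bigoplus_{p\ge0}\mathcal H^{\otimes p}$ by
$$V_k(\theta_R)\triangleq e^{-H_S/2}\left(\sqrt{\frac{(2|\rho|)^p}{p!}}\int_Ke^{-\|\xi_k(x)\|^2}\,\xi_k(x)^{\otimes p}\,dx\right)_{p\ge0}.$$
The expansion shows that
$$Z(Q)=\int\langle V_1,V_2\rangle\,d\theta_R,\qquad Z(Q^k)=\int\|V_k\|^2\,d\theta_R .$$
The Cauchy–Schwarz inequality proves the claim.

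**Step 2 (the case of equality).** Suppose that equality holds and $\rho\ne0$. Then $V_1=\kappa V_2$ almost everywhere, for some $\kappa>0$. Fix a point $\theta_R$ with distinct entries at which this relation holds.

Let $\mu_k$ be the image under $\xi_k$ of the measure $e^{-\|\xi_k(x)\|^2}dx$ on $K$. Since $\rho\ne0$, the measures $\mu_1$ and $\kappa\mu_2$ have the same tensor moments of every order. By (5), $e^{\|\xi\|^2/2}$ is integrable under both. Their Fourier transforms are therefore the sums of their moment series, and so they coincide. As $\mathcal H$ is separable, $\mu_1=\kappa\mu_2$.

By Lemma 3(a), $\xi_k$ is continuous and $\xi_k(K)$ is closed. Since $K$ is the closure of its interior, the support of $\mu_k$ is $\xi_k(K)$. Hence for each $x\in K$ there is $y(x)\in K$ with $\xi_1(x)=\xi_2(y(x))$. Subtracting two such relations and applying Lemma 3(c), we get
$$\sqrt{d_1}\,(\delta_x-\delta_{x'})=\sigma\sqrt{d_2}\,(\delta_{y(x)}-\delta_{y(x')})\qquad\text{for all }x\ne x'\text{ in }K.$$
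Thus $d_1=d_2$. If $\sigma=-1$, then $y(x)=x'$ for every $x'\ne x$, which is impossible. So $\sigma=1$ and $y(x)=x$, and therefore $F_1=F_2$. The entries of $\theta_R$ are distinct, so Lemma 3(c) gives $a_1=a_2$. □

## 5 Analysis of the Extremal Problem

Cloning preserves $\tau$ only in geometric mean. We therefore replace the constraint on $\tau$ by a multiplier and study
$$\Phi_s(Q)\triangleq Z(Q)\,\tau(Q)^s .$$
We call $s$ *admissible* if $s=m$ in setting (F), or if $0<s<m$ in setting (B).

### 5.1 A digression: concavity on a logarithmic scale

In setting (B), we need a multiplier for every value of $\tau$. The following lemma supplies one.

**Lemma 9.** In setting (B), the function $g(u)\triangleq\log z_M(e^u)$ is concave, and $-m(M-1)<g'(u)<0$ for all $u\in\mathbb R$.

*Proof.* See Appendix A.3. □

### 5.2 Symmetry of the maximizers

**Proposition 10.** For admissible $s$ and every $Q\in\mathcal Q$,
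$$\Phi_s(Q)\le\Phi_s^*\triangleq\sup_{t>0}\Phi_s(tL_0).$$
Equality implies that $Q$ is a multiple of $L_0$.

*Proof.* For $M=2$, every $Q\in\mathcal Q$ is a multiple of $L_0$. Assume $M\ge3$.

**Step 1 (the bound).** Fix $\varepsilon>0$ and let $G\triangleq\Phi_s\Psi^\varepsilon$, a positive continuous function. By Lemma 4, $\Phi_s$ is bounded. Since also $\Psi\le1$, both $\Psi$ and $\Phi_s$ stay away from zero along a maximizing sequence for $G$.

In (B), Lemma 4 gives $\Phi_s\le C\min(\tau^s,\tau^{s-m})$, so $\tau$ stays away from $0$ and $\infty$ along the sequence. In (F), $G$ is scale invariant, and we may normalize $\tau=1$. By Lemma 5, $G$ attains its maximum at some $\bar Q\in\mathcal Q$.

If two nodes were not twins in $\bar Q$, Lemmas 7 and 8 applied to them would give $G(\bar Q)^2<G(\bar Q^1)G(\bar Q^2)$. This contradicts maximality. Hence $\bar Q$ is a multiple of $L_0$, and for every $Q$,
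$$\Phi_s(Q)\Psi(Q)^\varepsilon\le G(\bar Q)\le\Phi_s(\bar Q)\le\Phi_s^*.$$
Letting $\varepsilon\downarrow0$ proves the bound.

**Step 2 (uniqueness).** Suppose that $\Phi_s(Q)=\Phi_s^*$. Clone any pair $\{i,j\}$ with $Q_{ij}\ne0$. Lemmas 7 and 8 and Step 1 give
$$(\Phi_s^*)^2=\Phi_s(Q)^2\le\Phi_s(Q^1)\Phi_s(Q^2)\le(\Phi_s^*)^2 .$$
So equality holds in Lemma 8, and $i$ and $j$ are twins.

The pairs with $Q_{ij}\ne0$ form a connected graph, because the indicator vector of each component lies in the kernel of $Q$. The transpositions along the edges of a connected graph generate all permutations. Hence $Q$ is a multiple of $L_0$. □

### 5.3 The main theorem with discussion

Define
$$t(Q)\triangleq\big(\tau(Q)/M^{M-2}\big)^{1/(M-1)},$$
so that $\tau(t(Q)L_0)=\tau(Q)$. Equivalently, $Mt(Q)$ is the geometric mean of the nonzero eigenvalues of $Q$. We write $t(\gamma)$ when $Q$ is the Laplacian of $\gamma$.

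**Theorem 11.** Let $M\ge2$ and $m\ge1$. In both settings (B) and (F), every $Q\in\mathcal Q$ satisfies
$$Z(Q)\le z_M(t(Q)),$$
with equality if and only if $Q$ is a multiple of $L_0$. In particular, among weighted graphs with a given value $\tau>0$, the complete graph with equal weights is the unique maximizer of the normalizer.

*Proof.* By Proposition 10, it suffices to find an admissible $s$ with $\Phi_s^*=\Phi_s(t(Q)L_0)$, since the common factor $\tau(Q)^s$ then cancels.

In (F), take $s=m$, for which $\Phi_s(tL_0)$ does not depend on $t$.

In (B), let $u_0\triangleq\log t(Q)$ and $s\triangleq-g'(u_0)/(M-1)$. By Lemma 9, $s$ is admissible, and
$$\log\Phi_s(e^uL_0)=g(u)+s(M-1)u+s(M-2)\log M$$
is concave in $u$ with derivative zero at $u_0$. So it is maximal at $u_0$. □

**Remark 12.**

1. In setting (F), the inequality extends to the potentials $|\theta_i-\theta_j|^q$ with $0<q\le2$, including the nonconvex ones. Schoenberg's theorem [19] gives a map $\chi$ with $\|\chi(x)-\chi(y)\|^2=|x-y|^q$, and Lemma 4 holds with exponent $m/q$ in place of $m$. Step 1 of Lemma 8 and Step 1 of Proposition 10 use nothing else about $\chi$. Thus equal weights maximize $Z\tau^{m/q}$.

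2. This range of $q$ cannot be enlarged. Let $m=1$, $q>2$ and $M\ge3$, and give every edge the weight $2/M$. Then all $r_{ij}=1$ and $\tau=2^{M-1}/M>1$. The geometric Brascamp–Lieb inequality [2] states that $\int_{\mathbb R^n}\prod_ef(u_e\cdot y)^{\alpha_e}dy\le(\int f)^n$ for $f\ge0$, whenever unit vectors $u_e$ and numbers $\alpha_e>0$ satisfy $\sum_e\alpha_eu_eu_e^\top=I$. Change variables by the square root of the reduced Laplacian, and take $\alpha_e=2/M$ and $f(x)=e^{-|x|^q}$. This gives $Z\tau^{1/2}\le(\int f)^{M-1}$. Hence $Z\tau^{1/q}$ is strictly smaller than $(\int f)^{M-1}$, its value on a tree. □

## 6 Applications

### 6.1 Logarithmic integral optimization

Let $\bar\gamma$ be the average of the $\binom M2$ weights.

**Corollary 13.** In both settings, the function $U(\gamma)\triangleq\log z_M(t(\gamma))$ is convex, and
$$\log z_M(\bar\gamma)\ \le\ \log Z(\gamma)\ \le\ U(\gamma).$$
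It is the smallest majorant of $\log Z$ that depends only on $\tau$. At equal weights it has the same value and gradient as $\log Z$.

*Proof.* The function $t(\gamma)$ is concave by Minkowski's determinant inequality, and $\log z_M$ is convex and decreasing. So $U$ is convex. The lower bound follows by averaging $\gamma$ over relabelings, since $\log Z$ is convex. The upper bound is Theorem 11. It is minimal because equal weights realize every value of $\tau$. Finally, the differentiable function $U-\log Z\ge0$ vanishes at equal weights, so its gradient vanishes there too. □

For the normalizer in the test problem of [11, Section 6.1], evaluating $U$ takes one determinant and the sum (4). In setting (B) the majorant can be loose for very unequal weights, as can any bound in terms of $\tau$ alone. For example, the three-node path with weights $t$ and $1/t$ has $\tau=1$, while $Z\to0$ as $t\to\infty$. In setting (F) the error is bounded uniformly in the weights.

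**Corollary 14.** In setting (F) with $m=1$, the inequalities (2) hold. The upper bound is attained exactly at equal weights. Consequently, for any $c$ and any feasible set $X$ whose graphs are connected, a minimizer of $c-\log\tau$ solves (1) within the additive error
$$\log\frac{M^M}{2^{M-1}M!}\ <\ 0.307\,(M-1).$$
The left-hand quantity cannot be reduced.

*Proof.* Combine Proposition 2, Theorem 11 and (3). The displayed quantity is the oscillation of $\log Z+\log\tau$. The numerical estimate follows from $M^M/M!=\prod_{k=1}^{M-1}(1+1/k)^k\le e^{M-1}$. For sharpness, let $X$ consist of a tree and a complete graph with equal weights, and let $c=\log\tau$. □

Corollary 14 can be stated without integrals. For an ordering $\pi$ of the nodes, let $\operatorname{cut}_k(\pi)$ be the total weight between the first $k$ nodes and the rest. Integrating over the gaps between the ordered features gives
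$$Z(\gamma)=\sum_\pi\prod_{k=1}^{M-1}\frac1{\operatorname{cut}_k(\pi)}\ \le\ \frac{M^M}{M!\;\tau(\gamma)}. \tag{9}$$
Table 1 lists the values for $M=4$.

| Graph | tree | triangle with a pendant edge | 4-cycle | complete minus an edge | complete |
|---|---|---|---|---|---|
| $Z\tau$ | $8$ | $9$ | $10$ | $272/27$ | $32/3$ |

Table 1: The connected graphs on four nodes, with unit weights.

### 6.2 The volume product of graphical zonotopes

Put $n=M-1$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $e_M=0$. The *graphical zonotope* of $\gamma$ is the Minkowski sum
$$P_\gamma\triangleq\sum_{i<j}\gamma_{ij}\,[e_j-e_i,\ e_i-e_j].$$
For equal weights it is a linear image of the regular permutohedron. We write $P^\circ$ for the polar body of $P$.

**Corollary 15.** In every dimension $n$,
$$\operatorname{vol}(P_\gamma)\operatorname{vol}(P_\gamma^\circ)\le\frac{2^n(n+1)^n}{(n!)^2},$$
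with equality if and only if all weights are equal. In particular, a three-dimensional parallelohedron centered at the origin has volume product at most $128/9$. Equality holds exactly for the linear images of the regular truncated octahedron.

*Proof.* The zonotope volume formula gives $\operatorname{vol}(P_\gamma)=2^n\tau(\gamma)$; see [10, Proposition 4.1]. The support function of $P_\gamma$ is $\sum_{i<j}\gamma_{ij}|\theta_i-\theta_j|$ with $\theta_M=0$, so $Z(\gamma)=n!\operatorname{vol}(P_\gamma^\circ)$. Now apply Corollary 14.

Every centered three-dimensional parallelohedron is an invertible linear image of some $P_\gamma$ with $M=4$ [4, Proposition 3.1]. The volume product is invariant under such maps. □

### 6.3 A maximum entropy inequality

The Gaussian law maximizes entropy for a given determinant of the covariance matrix. Because Theorem 11 allows signed weights, it yields the counterpart for mean absolute differences.

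**Corollary 16.** Let $(\zeta_1,\dots,\zeta_n)$ be a random vector in $\mathbb R^n$ with a density and finite first moments. Put
$$\Sigma_{ij}\triangleq\tfrac12\,\mathbb E\big(|\zeta_i|+|\zeta_j|-|\zeta_i-\zeta_j|\big).$$
Then its differential entropy satisfies
$$\operatorname{Ent}(\zeta)\le\log\det\Sigma+n+\log\frac{(n+1)^n}{n!}.$$
Equality holds exactly for the densities proportional to $\exp\big(-t\sum_i|x_i|-t\sum_{i<j}|x_i-x_j|\big)$ with $t>0$.

*Proof.* Work in (F) with $m=1$, $M=n+1$ and $\zeta_M=0$. We have $\Sigma_{ij}=\mathbb E\langle\chi(\zeta_i),\chi(\zeta_j)\rangle$. The points $\zeta_1,\dots,\zeta_M$ are almost surely distinct and $\chi(0)=0$, so $\Sigma$ is positive definite by Lemma 3(c).

Let $Q\in\mathcal Q$ have leading $n\times n$ block $\Sigma^{-1}$. Then $\mathbb E H_Q(\zeta)=n$ and $\tau(Q)=1/\det\Sigma$. Gibbs' inequality gives $\operatorname{Ent}(\zeta)\le n+\log Z(Q)$, and Theorem 11 with (3) gives the bound. Equality requires that $\zeta$ have density $e^{-H_Q}/Z(Q)$ and that $Q=tL_0$ for some $t$.

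Conversely, suppose that the density is proportional to $e^{-H_{tL_0}}$. Then $\mathbb E|\zeta_i-\zeta_j|$ is the same for all $1\le i<j\le M$, so $Q$ is a multiple of $L_0$. Differentiating (3) gives $\mathbb E H_{tL_0}(\zeta)=n$. Hence $Q=tL_0$, and equality holds. □

## A Proofs of the Auxiliary Results

Two of the proofs use Prékopa's theorem, which states that marginals of log-concave functions are log-concave.

### A.1 Proof of Proposition 1

Put $\nu_k\triangleq k(M-k)$. Order the features, and let $y_k$ be the gap between the $k$th and the $(k+1)$st. Then $\sum_{i<j}|\theta_i-\theta_j|=\sum_k\nu_ky_k$. In (F), this gives $z_M(t)=M!\prod_{k=1}^{M-1}(t\nu_k)^{-1}$, which is (3).

On $[0,1]$, include the two end gaps $y_0$ and $y_M$, so that the gaps range over the unit simplex. The Hermite–Genocchi formula [6] expresses the simplex integral of $f^{(M)}(\sum_ky_kx_k)$ as the divided difference $f[x_0,\dots,x_M]$. With $f(x)=e^{tx}$ and $x_k=-\nu_k$, it gives
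$$z_M(t)=\frac{M!}{t^M}\sum_{\text{poles}}\operatorname{Res}\frac{e^{tx}}{\prod_{l=0}^M(x+\nu_l)} .$$
For $k<M/2$, the pole at $-\nu_k$ is double. Since $\nu_l-\nu_k=(l-k)(M-k-l)$, we have
$$A_k\triangleq\prod_{l\ne k,M-k}(\nu_l-\nu_k)=\frac{(k!\,(M-k)!)^2}{(M-2k)^2},$$
$$B_k\triangleq\sum_{l\ne k,M-k}\frac1{\nu_l-\nu_k}=\frac2{M-2k}\Big(h_{M-k}-h_k-\frac1{M-2k}\Big).$$
The residue is $e^{-\nu_kt}(t-B_k)/A_k$. This equals both the $k$th and the $(M-k)$th summand of (4). For $k=M/2$, the pole is simple with residue $e^{-\nu_kt}/(k!)^4$, which is half the $k$th summand. Adding the residues gives (4). □

### A.2 Proof of Proposition 2

On a tree, taking the edge differences as variables gives $Z=c_m^{M-1}\tau^{-m}$. For the inequality we use induction on $M$, with $Z=\tau=1$ for a single node.

Let $\mathbb E$ denote expectation under the MRF. Differentiating the scaling relation for $Z$ gives $\sum\gamma_{ij}\mathbb E|\theta_i-\theta_j|=m(M-1)$. Also $\sum\gamma_{ij}r_{ij}=M-1$, since this sum is the mean of $Y^\top QY$. So some edge satisfies
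$$\mathbb E|\theta_i-\theta_j|\ge m\,r_{ij}. \tag{10}$$
Let $\gamma'$ be obtained by merging $i$ and $j$ and adding parallel weights. Cramer's rule gives $\tau(\gamma')=r_{ij}\tau(\gamma)$.

The density $f$ of $\theta_i-\theta_j$ is rotation invariant and log-concave, and $f(0)=Z(\gamma')/Z(\gamma)$. Choose $\beta>0$ so that the density $f_\beta(x)\triangleq\beta^me^{-\beta|x|}/c_m$ has $f_\beta(0)=f(0)$. Then $\log(f/f_\beta)$ is a concave function of $|x|$ that vanishes at zero. So $f-f_\beta$ is nonnegative up to some radius and nonpositive beyond it. As both densities have mass one,
$$\mathbb E|\theta_i-\theta_j|\le\int|x|f_\beta(x)\,dx=m/\beta .$$
By (10), $\beta r_{ij}\le1$. Therefore
$$Z(\gamma)\tau(\gamma)^m=\frac{c_m}{(\beta r_{ij})^m}\,Z(\gamma')\tau(\gamma')^m\ge c_m\,Z(\gamma')\tau(\gamma')^m,$$
which completes the induction. □

### A.3 Proof of Lemma 9

We follow the Gaussian mixture argument of [7, 15]. The strong (B) theorem [5] states that, for an origin-symmetric convex set $D\subset\mathbb R^N$, the standard Gaussian measure of $\operatorname{diag}(e^{v_1},\dots,e^{v_N})D$ is log-concave in $v$. By a change of variables, $\int_D\exp(-\sum_ke^{v_k}x_k^2)\,dx$ is log-concave in $v$.

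Translate $K$ to be origin-symmetric, and take
$$D=\big\{(\theta,(x_{ij})_{i<j}):\ \theta\in K^M,\ \|x_{ij}-(\theta_i-\theta_j)\|_\infty\le\varepsilon\big\}.$$
Give all $m$ coordinates of $x_{ij}$ the coefficient $e^{v_{ij}}$, and let the coefficients of $\theta$ tend to zero. Then divide by $(2\varepsilon)^{mM(M-1)/2}$ and let $\varepsilon\downarrow0$. Pointwise limits preserve log-concavity, so
$$J(v)\triangleq\int_{K^M}\exp\Big(-\sum_{i<j}e^{v_{ij}}|\theta_i-\theta_j|^2\Big)d\theta$$
is log-concave. For $r\ge0$, the subordination formula reads
$$e^{-r}=\int_{\mathbb R}e^{-e^vr^2}\varphi(v)\,dv,\qquad\varphi(v)\triangleq\frac1{2\sqrt\pi}\exp\Big(-\frac v2-\frac{e^{-v}}4\Big),$$
and $\varphi$ is log-concave. Hence
$$z_M(e^u)=\int J(v+2u\mathbf 1)\prod_{i<j}\varphi(v_{ij})\,dv$$
is log-concave in $u$ by Prékopa's theorem. Thus $g$ is concave.

Differentiating under the integral in (1) gives $g'<0$. The function $g$ is also bounded above, so it is not affine. Being real analytic and concave, it has a strictly decreasing derivative.

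Finally, let $K$ contain the ball of radius $2r$ about the origin. For $u\ge0$, restrict the integral defining $z_M(e^u)$ to $|\theta_M|\le r$ and $|\theta_i-\theta_M|\le re^{-u}$ for $i<M$. On this set the exponent is bounded independently of $u$. So $g(u)\ge-m(M-1)u-C'$ for a constant $C'$. It follows that $\lim_{u\to\infty}g'(u)\ge-m(M-1)$, and hence $g'(u)>-m(M-1)$ for every $u$. □
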